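\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\g}{\gamma}
\newcommand{\La}{\Lambda}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\card}{Card}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{The critical activity for the existence of\\ Gibbs Delaunay-Voronoi tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
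\maketitle

\begin{abstract}
Planar Gibbs Delaunay-Voronoi tessellations are considered, for arbitrary interactions on cells and on pairs of neighbouring cells that are bounded below. Hardcore constraints are allowed and need not be hereditary. If some stationary process has finite entropy and energy, a stationary Gibbs tessellation is shown to exist at every activity above a critical value, given by a variational formula. No periodic configuration is needed. For monotone subquadratic interactions the threshold is exact: below it there is no stationary Gibbs tessellation of finite intensity. It is then computed up to universal factors, which gives a necessary and sufficient condition for existence at all activities. For example, Ord's process with a nondecreasing sublinear potential $\psi$ of the cell area exists at all activities if and only if $ve^{-\psi(v)}$ is unbounded.
\end{abstract}

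\section{Introduction}

Cellular tissues and foams are often described by Voronoi or Delaunay tessellations in which each cell carries an energy depending on its size and shape. The oldest model of this kind is Ord's process, where the energy is a function of the area of each Voronoi cell (see \cite{BM}). Such interactions have no bounded range, and a geometric constraint may be violated by removing a point. The existence of the model on the whole plane is therefore a real question.

After the first results of \cite{BBD} and \cite{D}, Dereudre and Georgii \cite{DG} proved existence and a variational principle for bounded triangle potentials. The most general existence theorems are due to Dereudre, Drouilhet and Georgii \cite{DDG}. They apply to hypergraph interactions in any dimension, and Dereudre and Lavancier adapted them to planar tessellations in Theorems 1 and 2 of \cite{DL}. These theorems require a family of nearly periodic configurations of bounded energy. To reach every activity, \cite{DL} assumes moreover that a hardcore forces a minimal density of points, or that the energy per cell stays bounded on arbitrarily large cells.

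Later work on Delaunay-Potts models \cite{AE,AH} and on Laguerre tessellations \cite{JS} relies on \cite{DDG} for existence. For Laguerre tessellations with unbounded weights, the result of \cite{Pe} is conditional on the limiting process not being empty. The empty configuration is also the obstacle for a potential such as the perimeter of a Voronoi cell, where \cite{DDG} gives existence only at large activity. We know of no result deciding whether this restriction is real.

In this article we remove the periodicity assumption and identify a critical activity above which existence always holds (Theorem \ref{th1}). Both theorems of \cite{DL} follow. Their hardcore on large cells can be replaced by any superlinear penalty on the area, and their bounded energy by a logarithmically growing one. We then show that the restriction on the activity is real. For monotone subquadratic interactions, existence fails below the critical activity, and this activity is determined up to constants by the energy of discs (Theorem \ref{th2}). In particular, neither of the two new growth conditions can be relaxed.

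Section \ref{model} presents the setting and three reference models. Section \ref{exist} deals with existence and Section \ref{nonexist} with non-existence. The proofs are given in the appendix.

\section{The model}\label{model}

\subsection{Delaunay-Voronoi tessellations}

Let $\M$ be the set of locally finite $\g\subset\R^2$ which meet every half-plane and have no four points on a circle. We write $\g_\La=\g\cap\La$ and $\La_n=[-n,n)^2$. Area is denoted by $|\cdot|$ or $\vol$, and $B(x,r)$ is an open disc. The Poisson process of intensity $z$ on $\La$ is $\pi^z_\La$, and $\mu_\La=e^{|\La|}\pi^1_\La$.

The Delaunay triangles of $\g$ are the triangles $T$ with vertices in $\g$ whose open circumdisc contains no point of $\g$. Their circumradius is $R(T)$. The Voronoi cell $C(x,\g)$ with nucleus $x\in\g$ is the set of locations having $x$ as a nearest point of $\g$. One of the two tessellations is fixed, and its elements are called cells. We put
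\[
m=2\ \text{ in the Delaunay case},\qquad m=1\ \text{ in the Voronoi case}.
\]
Two cells are neighbours if they share a side. In both cases, the pairs of neighbours correspond to the Delaunay edges. A stationary process of intensity $i$ has $mi$ cells and $3i$ pairs of neighbours per unit area \cite{Mo}.

\subsection{Tessellations with interaction}

An interaction consists of a function $V_1$ of a cell and a symmetric function $V_2$ of two neighbouring cells. They are measurable and translation invariant, take values in $\R\cup\{+\infty\}$, and may depend on the nuclei. We always make the following assumption, labelled as in \cite{DL}.
\begin{itemize}
\item[{\bf H3}] $V_1$ and $V_2$ are bounded below.
\end{itemize}

Let $\La$ be a bounded Borel set. A cell is \emph{inside} $\La$ if some modification of $\g_\La$ removes it from the tessellation. The energy $E_\La(\g)$ is the sum of $V_1$ over these cells, plus the sum of $V_2$ over the pairs of neighbours containing at least one of them. A configuration is \emph{allowed} if all these energies are finite.

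\begin{definition}
A Gibbs tessellation with activity $z>0$ is a probability measure on the allowed configurations such that, for every bounded Borel set $\La$, the conditional law of $\g_\La$ given $\g_{\La^c}$ is proportional to $e^{-E_\La(\zeta\cup\g_{\La^c})}\pi^z_\La(d\zeta)$.
\end{definition}

Let $\PP$ be the set of translation invariant probability measures $P$ on $\M$ with finite intensity $i(P)$. Necessarily $i(P)>0$. As in \cite{DDG,DG}, a \emph{stationary} Gibbs tessellation is one that belongs to $\PP$.

\subsection{Three reference models}\label{examples}

\noindent{\it Model A: Ord's process.} This is the Voronoi model with $V_1(C)=\psi(\vol C)$ and $V_2=0$, where $\psi:(0,\infty)\to\R$ is nondecreasing and bounded below.

\medskip\noindent{\it Model B: a penalty on the linear size.} Here $V_2=0$, and either $V_1(C)=\theta\per(C)^a$ for Voronoi cells or $V_1(T)=\theta R(T)^a$ for Delaunay triangles, with $\theta,a>0$.

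\medskip\noindent{\it Model C: an aperiodic hardcore triangulation.} Take a finite set of Wang tiles which tiles $\Z^2$, but not periodically \cite{Be}. Identify $\Z^2$ with the triangular lattice, with basis $e_1,e_2$. A label is a tile together with one of three colours. To each label $a$ attach a very small vector $\delta_a$, so that the differences $\delta_a-\delta_b$, $a\ne b$, are all distinct.

Label the vertices of an elementary lattice triangle with three different colours and with tiles matching along $e_1$ and $e_2$. Then displace each vertex by the vector of its label. Up to translation this gives finitely many shapes, and each shape determines its labels. Let $V_1=0$ on the triangles whose vertices are within $r$ of those of such a shape, with $r$ so small that the labels remain determined. Let $V_2=0$ on the pairs of such triangles that agree on the labels of their common vertices. All other values are $+\infty$.

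No periodic triangulation is allowed in this model. Indeed, in an allowed configuration each point has one label and one neighbour near each of the six lattice directions. The steps $\sigma_1,\sigma_2$ in the directions $e_1,e_2$ are commuting bijections of $\g$, and the labels of the points $\sigma_1^k\sigma_2^lx$ form a Wang tiling. This tiling would be periodic if $\g$ were.

\section{Existence}\label{exist}

\subsection{The critical activity}

We call \emph{term} a cell or a pair of neighbouring cells. Its value is given by $V_1$ or $V_2$, and its \emph{points} are its vertices (Delaunay) or nuclei (Voronoi). Let $h(x,\g)$ be the total value of the terms whose lexicographically smallest point is $x$. With $I(\cdot|\cdot)$ denoting relative entropy, the specific energy and entropy of $P\in\PP$ are
\[
e(P)=\E_P\sum_{x\in\g\cap[0,1)^2}h(x,\g),\qquad
I_z(P)=\lim_{n\to\infty}\frac{I(P_{\La_n}|\pi^z_{\La_n})}{|\La_n|}.
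\]
Let $\PP_f$ be the set of $P\in\PP$ for which both are finite. It does not depend on $z$. For $P\in\PP_f$ put $\Phi_z(P)=z-I_z(P)-e(P)$, so that
\begin{equation}\label{lin}
\Phi_{z'}(P)=\Phi_z(P)+i(P)\log(z'/z).
\end{equation}

\begin{definition}
The pressure is the nondecreasing function $p(z)=\sup_{P\in\PP_f}\Phi_z(P)$. The critical activity is $z_c=\inf\{z>0:\ p(z)>p(0+)\}$.
\end{definition}

\begin{theorem}\label{th1}
Assume {\bf H3} and $\PP_f\neq\emptyset$. Then $z_c<\infty$, and for every $z>z_c$ there exists a stationary Gibbs tessellation with activity $z$ which belongs to $\PP_f$.
\end{theorem}

The condition $\PP_f\ne\emptyset$ is obviously necessary for this conclusion. No openness of the set of allowed configurations is required.

\subsection{Practical criteria}

Let $\Gamma\subset\R^2$ have mutual distances at least $2r>0$ and meet every disc of some fixed radius. We say that $(\Gamma,r,A_1,A_2)$ is an \emph{admissible pattern} if $V_1\le A_1$ and $V_2\le A_2$ on all the terms of every $\g\in\M$ obtained by moving each point of $\Gamma$ by less than $r$. Here $A_1,A_2$ are real numbers. We also consider the two conditions below. The first comes from \cite{DL}.
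\begin{itemize}
\item[{\bf H4}] There are $K_1,K_1'>0$ such that $\card\g_\La\ge K_1|\La|-K_1'$ for all allowed $\g$ and all squares $\La$.
\item[{\bf G}] $V_1(C)/\vol(C)\to+\infty$ as the area of the cell $C$ tends to infinity.
\end{itemize}

\begin{corollary}\label{cor1}
Assume {\bf H3}.
\begin{itemize}
\item[(i)] If $(\Gamma,r,A_1,A_2)$ is an admissible pattern, then $\PP_f\ne\emptyset$ and $z_c\le e^{mA_1+3A_2}/(\pi r^2)$.
\item[(ii)] If $\PP_f\neq\emptyset$ and either {\bf H4} or {\bf G} holds, then $z_c=0$.
\end{itemize}
\end{corollary}

Theorem 1 of \cite{DL} assumes {\bf H4} and an admissible pattern in which $\Gamma$ is a triangular lattice. Theorem 2 of \cite{DL} assumes such patterns with $r\to\infty$ and $A_1,A_2$ bounded. Both follow from Corollary \ref{cor1}. In the second one it is now enough that $2\log r-mA_1-3A_2$ be unbounded above.

For the present interactions Theorem 3.2 of \cite{DDG} is recovered as well. Its conditions (U2) and (U3) give $\Phi_z>0$ for a randomly shifted pseudo-periodic process. Since $p(0+)\le0$ (see Appendix \ref{prelim}), this implies $z>z_c$.

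\subsection{Some examples}

In Model C, the lattice displaced according to a valid tiling and a proper colouring is an admissible pattern, and {\bf G} holds. So this model exists at every activity, although the periodic configurations required in \cite{DDG,DL} are all forbidden.

In Models A and B, a triangular lattice with small $r$ is an admissible pattern. Thanks to {\bf G}, Model A exists at every activity if $\psi(v)/v\to\infty$, and so does Model B if $a>2$. The theorems of \cite{DL} do not apply to these cases.

\section{Non-existence}\label{nonexist}

\subsection{Sharpness of the threshold}

We now consider interactions which penalize large cells moderately.
\begin{itemize}
\item[{\bf M}] $|V_2|\le A<\infty$, and $V_1$ is finite and bounded below. In the Delaunay case, $V_1(T)=\varphi(R(T))$ with $\varphi$ nondecreasing. In the Voronoi case, $V_1$ is a function of a convex body which is nondecreasing for inclusion, and $\varphi(r)$ denotes its value on a closed disc of radius $r$. In both cases $\varphi(r)=o(r^2)$ as $r\to\infty$.
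\end{itemize}
Under {\bf M} we put
\[
z_*=\inf_{r>0}\ r^{-2}e^{m\varphi(r)}.
\]

\begin{theorem}\label{th2}
Assume {\bf M}.
\begin{itemize}
\item[(i)] A stationary Gibbs tessellation exists for every $z>z_c$, and for no $z<z_c$.
\item[(ii)] There is a universal constant $\kappa>0$ such that $\kappa e^{-3A}z_*\le z_c\le 2e^{3A}z_*$.
\end{itemize}
In particular, stationary Gibbs tessellations exist at all activities if and only if $r^2e^{-m\varphi(r)}$ is unbounded.
\end{theorem}

In (i), no temperedness or finite energy is assumed for the Gibbs measures that are ruled out.

\subsection{Some examples}

\subsubsection*{For Model A}
If $\psi(v)=o(v)$, then $z_c$ lies between two universal multiples of $\inf_v e^{\psi(v)}/v$. Hence the model exists at all activities exactly when $ve^{-\psi(v)}$ is unbounded. For $\psi(v)=\theta\log(1+v)$ with $\theta\ge0$, this means $\theta<1$. The logarithmic growth permitted by Corollary \ref{cor1}(i) is therefore optimal, including its constant.

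Adding a multiple of the area to $V_1$ does not change the Gibbs tessellations, because the total area of the cells inside $\La$ does not depend on $\g_\La$. So for every $M>0$, the potential $\psi(v)=Mv+\log(1+v)$ has no stationary Gibbs tessellation at small activity. Thus {\bf G} cannot be replaced by a linear lower bound, however steep, and {\bf H4} cannot simply be dropped from Theorem 1 of \cite{DL}.

For $\psi(v)=\theta v^a$ with $\theta,a>0$, the model exists at all activities if and only if $a\ge1$. The case $a=1$ is the Poisson process.

\subsubsection*{For Model B}
If $a<2$, then $0<z_c<\infty$, and $z_c$ is of order $\theta^{2/a}$. In particular the Voronoi perimeter model has no stationary Gibbs tessellation when $z/\theta^2$ is small.

\begin{remark}
We do not decide the case $z=z_c$, nor the existence of non-stationary Gibbs measures below $z_c$. The perimeter of a Delaunay triangle does not satisfy {\bf M}, so only the results of Section \ref{exist} apply to it.
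\end{remark}

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{prelim}

We use the standard properties of relative entropy: convexity, lower semicontinuity, decrease under measurable maps, the chain rule, superadditivity with respect to a product measure, Pinsker's inequality, and the bound $\E_Pf\le I(P|Q)+\log\E_Qe^f$.

We also use the following result of Georgii and Zessin \cite[Proposition 2.6]{GZ}. The functional $I_z$ is affine on the stationary laws of locally finite configurations. Any sequence of such laws with bounded $I_z$ has a subsequence converging to a stationary law with finite $I_z$. The convergence is that of the expectations of all measurable functions $f(\g_\Delta)$ with $\Delta$ bounded and $|f|\le c(1+\card\g_\Delta)$.

The \emph{horizon} $F(x,\g)$ of $x\in\g$ is the union of the closed circumdiscs of the Delaunay triangles having a vertex equal or adjacent to $x$. It is bounded and connected, and it contains $x$. If $\g'$ coincides with $\g$ on $F(x,\g)$, then $x$ has the same horizon and belongs to the same terms in both configurations.

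Let $S_\ell$ be the event that each square of the grid $\ell\Z^2$ contained in $\La_{30\ell}$ has a point of $\g\setminus\La_{\ell/2}$. If a stationary law gives no mass to the empty configuration, a square of side $\ell/2$ is empty with probability tending to $0$. Hence the probability of $S_\ell$ tends to $1$ as $\ell\to\infty$.

\begin{lemma}\label{local}
Let $\g\in\M\cap S_\ell$. An open disc without points of $\g$ whose closure meets $\La_{20\ell}$ has radius less than $2\ell$. If $x\in\g\cap\La_{10\ell}$, then $F(x,\g)\subset\La_{20\ell}$. If $F(x,\g)$ meets $\La_{\ell/2}$, then $x\in\La_{10\ell}$.
\end{lemma}

\begin{proof}
A disc violating the first claim would contain a disc of radius $2\ell$ lying in $\La_{25\ell}$, hence a whole grid square. Each point of $F(x,\g)$ is joined to $x$ by two intersecting closed circumdiscs. Applying the first claim to one disc and then to the other gives the remaining claims.
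\end{proof}

Thus, on $S_\ell$, a modification in $\La_{\ell/2}$ changes finitely many terms. If it changes the number of points by $k$, it changes the number of triangles by $2k$ (add up the angles) and the number of Delaunay edges by $3k$. Adding a constant $K$ to $V_1$ and $V_2$ therefore amounts to multiplying $z$ by $e^{-(m+3)K}$, both for stationary Gibbs tessellations and for $\Phi_z$.

So we assume $V_1,V_2\ge0$ in Appendices \ref{pf1} and \ref{pf2}. In this case $p(z)\le z$. It follows that under {\bf H3} we always have $p<\infty$ and
\begin{equation}\label{p0}
p(0+)\le0.
\end{equation}

Finally, let $\Gamma'$ be a stationary point process of intensity $i$. Let $D$ be a disc or a square whose translates $u+D$, $u\in\Gamma'$, are disjoint. Let $P$ be the law obtained by drawing independently one uniform point in each translate. Then
\begin{equation}\label{jitter}
z-I_z(P)\ge i\log(z|D|).
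\end{equation}
Indeed, fix $\Gamma'$, and let $\La^+$ be the union of $\La_n$ and of the $N$ translates meeting it. The configuration in $\La^+$ has the law $\pi^z_{\La^+}$ conditioned on an event of probability $(z|D|)^Ne^{-z|\La^+|}$. Its relative entropy is $z|\La^+|-N\log(z|D|)$. Restrict to $\La_n$, average over $\Gamma'$ and let $n\to\infty$.

\subsection{Existence above the critical activity}\label{pf1}

The idea that local resampling improves the free energy of a non-Gibbsian process is classical; see \cite{LR} and \cite[Chapter 15]{Ge}. We need a quantitative form of it, since the supremum defining $p(z)$ may not be attained.

Fix a Borel set $\La\subset\La_{\ell/2}$ and put $\Delta=\La_{30\ell}$. By Lemma \ref{local},
\[
U(\g)=\1_{S_\ell}(\g)\sum_{x\in\g\cap\La_{10\ell}}h(x,\g)
\]
is a function of $\g_\Delta$. On $S_\ell$ it equals $E_\La(\g)$ plus a function of $\g_{\La^c}$, and this function is finite if $\g$ is allowed.

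Let $\nu$ be the probability measure proportional to $e^{-U}\pi^z_\Delta$. Put $\chi(\g_\Delta)=\g_{\Delta\setminus\La}$ on $S_\ell$ and $\chi(\g_\Delta)=\g_\Delta$ elsewhere. Let $G$ be the kernel giving the conditional law of $\nu$ given $\chi$. Outside $S_\ell$ it does nothing. On $S_\ell$ it redraws $\g_\La$ with density proportional to $e^{-U}$ whenever the normalizing constant is positive. This is almost surely the case under any law absolutely continuous with respect to $\nu$.

\begin{lemma}\label{defect}
For every $P\in\PP_f$ we have $I(P_\Delta|P_\Delta G)\le|\Delta|\,\big(p(z)-\Phi_z(P)\big)$.
\end{lemma}

\begin{proof}
Tile the plane by translates of $\Delta$. Apply $G$ independently in all the tiles to a sample of $P$, and let $Q$ be the resulting periodic law. Denote by $P^{(k)}$ and $Q^{(k)}$ the restrictions to a square made of $k$ tiles. They are absolutely continuous with respect to $\nu^{\otimes k}$. A nonempty tile stays nonempty, so $Q$ is carried by $\M$.

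The vector $(\chi_1,\dots,\chi_k)$ of the values of $\chi$ in the tiles has the same law under $P^{(k)}$ and $Q^{(k)}$. Given this vector, $Q^{(k)}$ and $\nu^{\otimes k}$ have the same conditional law, which is a product. Hence
\[
I(P^{(k)}|\nu^{\otimes k})=I(Q^{(k)}|\nu^{\otimes k})+I(P^{(k)}|Q^{(k)})
\ge I(Q^{(k)}|\nu^{\otimes k})+kI(P_\Delta|P_\Delta G).
\]
The equality is the chain rule. For the inequality, use superadditivity given $(\chi_1,\dots,\chi_k)$, then convexity to keep only the conditioning on $\chi_j$ in tile $j$. The left side is finite. By the definition of $\nu$ we get
\begin{equation}\label{gain}
I(Q^{(k)}|\pi^z)+k\E_QU\le I(P^{(k)}|\pi^z)+k\E_PU-kI(P_\Delta|P_\Delta G).
\end{equation}

By Lemma \ref{local}, a point which is counted in no translate of $U$ has a horizon avoiding all the resampled sets. So the resampling leaves $\sum_{x\in\g_\Delta}h(x,\g)-U(\g)$ unchanged. If $\bar Q$ is the average of the translates of $Q$, this gives
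\[
|\Delta|\big(e(\bar Q)-e(P)\big)=\E_QU-\E_PU.
\]
By convexity and monotonicity in the window, $|\Delta|I_z(\bar Q)\le\limsup_k k^{-1}I(Q^{(k)}|\pi^z)$. Finite entropy implies finite intensity. Therefore (\ref{gain}) shows that $\bar Q\in\PP_f$ and
\[
p(z)\ge\Phi_z(\bar Q)\ge\Phi_z(P)+I(P_\Delta|P_\Delta G)/|\Delta|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By (\ref{lin}), $p(z)\to\infty$ as $z\to\infty$, so $z_c<\infty$. Let $z>z_c$. Choose $z'<z$ with $p(z')<p(z)$, and $P_k\in\PP_f$ with $\Phi_z(P_k)\to p(z)$. By (\ref{lin}),
\[
\liminf_k\ i(P_k)\ge\frac{p(z)-p(z')}{\log(z/z')}>0.
\]
Both $I_z(P_k)$ and $e(P_k)$ are bounded. Along a subsequence, $P_k$ converges in the sense of Appendix \ref{prelim} to a stationary law $P^*$ with finite entropy and positive finite intensity.

Let $P=P^*(\,\cdot\,|\,\g\ne\emptyset)$. It is stationary, and it has finite entropy because $I_z$ is affine. In particular it has no four cocircular points almost surely. Since $P(S_\ell)\to1$, almost surely $\g$ meets every half-plane. Hence $P\in\PP$.

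For large $\ell$, the function $\1_{S_\ell}\min\big(M,\sum_{x\in\g\cap[0,1)^2}h(x,\g)\big)$ is bounded and local. Its $P^*$-expectation is thus at most $\sup_ke(P_k)$. Letting $\ell\to\infty$ and then $M\to\infty$ gives $e(P)<\infty$. So $P\in\PP_f$, and $P$ is carried by the allowed configurations.

Fix $\La$ and take $\ell$ large. By Lemma \ref{defect} and Pinsker's inequality, $\E_{P_k}(f-Gf)\to0$ for every bounded measurable function $f$ of $\g_\Delta$. As $Gf$ is also bounded and local, $P^*_\Delta=P^*_\Delta G$. Now $G$ preserves $S_\ell$, and on this event it is $P$-almost surely the Gibbs kernel $G_\La$ defined by $E_\La$. Hence
\[
\E_P[\1_{S_\ell}f]=\E_P[\1_{S_\ell}G_\La f]
\]
for every bounded local $f$ and all large $\ell$. Letting $\ell\to\infty$ shows that $P$ is a Gibbs tessellation.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
(i) Translate $\Gamma$ by a uniform vector of $\La_n$, and let $\Gamma'$ be a limit in law along a subsequence. It is stationary and has the separation and covering properties of $\Gamma$. On bounded sets it is approximated arbitrarily well by translates of $\Gamma$.

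Draw a uniform point in each disc $B(u,r)$, $u\in\Gamma'$, and call $P$ the resulting law. The discs are open, so on each bounded set the outcome coincides with a translate of one of the perturbations of $\Gamma$ considered in the definition of a pattern. Thus $e(P)\le(mA_1+3A_2)i(P)$, and (\ref{jitter}) gives
\[
\Phi_z(P)\ge i(P)\big(\log(z\pi r^2)-mA_1-3A_2\big).
\]
We conclude by (\ref{p0}).

(ii) It suffices to show that $p(0+)=-\infty$. Under {\bf H4}, $i(P)\ge K_1$ on $\PP_f$, so $p(z)\le p(1)+K_1\log z$ for $z<1$. Under {\bf G}, for each $M$ there is $c_M$ such that $V_1\ge M\vol-c_M$. As the cells tile the plane, $e(P)\ge M-mc_Mi(P)$. With $z'=ze^{mc_M}$ this gives
\[
\Phi_z(P)\le z'-I_{z'}(P)-M\le z'-M.
\]
Hence $p(0+)\le-M$.
\end{proof}

\subsection{Non-existence below the critical activity}\label{pf2}

We assume {\bf M}, with $V_1\ge0$ and $0\le V_2\le A$. Let $\rad(x,\g)$ be the largest distance from $x$ to a location in $C(x,\g)$. It is also the largest circumradius of a Delaunay triangle at $x$. The Delaunay case of the next lemma is a version of a comparison of circumradii due to Dereudre and Georgii \cite[Section 4.6]{DG}. We include a proof.

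\begin{lemma}\label{insert}
For almost every $x$, adding $x$ to $\g$ increases the sum of $V_1$ over the cells by at most $3\varphi(\rad(x,\g\cup\{x\}))$.
\end{lemma}

\begin{proof}
In the Voronoi case the old cells shrink, and the new one lies in a disc of radius $\rad(x,\g\cup\{x\})$.

In the Delaunay case, the destroyed triangles are those whose circumdisc contains $x$. One of them, $T_0$, contains $x$; we call its three sides outer. For any other destroyed triangle, $x$ lies in the cap cut off by one side, which we call inner. The two other sides are called outer. The angles under which $x$ sees them add up to the angle under which it sees the inner side. We mark the one with the smaller angle, breaking ties arbitrarily. This angle is acute.

Each inner side is an outer side of the adjacent triangle, which is also destroyed. The new triangles join $x$ to the outer sides that are not inner sides.

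Start from the side opposite to $x$ in a new triangle. As long as the current side is unmarked and is not a side of $T_0$, pass to the inner side of the triangle of which it is an outer side. The angles increase, so the path stops. It can be retraced uniquely from its end. So all but at most three paths end at marked sides, and these belong to distinct destroyed triangles.

Along such a path every side is seen from $x$ under an acute angle. Parametrize the circles through the ends of such a side by the signed distance $s$ from the side to the centre, counted positively towards $x$. The circle through $x$ has $s>0$, and the circles enclosing $x$ have larger $s$. If the side is inner for $T$ and outer for $T'$, then $s(T')\ge s(T)$, because the third vertex of $T'$ is outside the circumdisc of $T$. So the circumradii do not decrease along the path.

All but at most three new triangles are thus matched with distinct destroyed triangles of at least the same circumradius. The lemma follows.
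\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(i)]
Under {\bf M} a triangular lattice gives an admissible pattern, so existence above $z_c$ follows from Theorem \ref{th1}. Conversely, let $P\in\PP$ be a Gibbs tessellation with activity $z$. We shall prove that
\begin{equation}\label{goal}
I_z(P)+e(P)\le z.
\end{equation}
Then (\ref{lin}) and (\ref{p0}) give $p(z')>0\ge p(0+)$ for all $z'>z$, so $z\ge z_c$. The idea is to empty a large square at negligible cost, by lining its boundary with a graded mesh of Whitney type.

\medskip\noindent{\it Step 1: the mesh.}
Let $L=2^q$ be large. Put $\La=\La_L$, $\ell=20L$, $\La'=\La_{\ell/2}$ and $d(y)=\dist(y,\partial\La)$. For $0\le k\le q$ let
\[
\UU_k=\{u\in2^k\Z^2:\ d(u)\le2^{k+3}\},\qquad \UU=\bigcup_{k=0}^q\UU_k.
\]
The level $k(u)$ is the largest $k$ with $u\in\UU_k$. We have $\card\UU_k\le cL2^{-k}$. Therefore $\card\UU=O(L)$ and, since $\varphi(r)=o(r^2)$,
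\[
\Sigma_L:=\sum_{u\in\UU}\varphi(2^{k(u)+7})=o(L^2).
\]
The discs $B_u=B(u,1/4)$, $u\in\UU$, are disjoint and lie in $\La'$.

Call $x\in\g$ \emph{exposed} if its horizon meets $\partial\La$ or some $B_u$. On $S_\ell$ all the exposed points lie in $\La_{10\ell}$. Let $X$ be their number in that square. For every $t\ge1$,
\[
\E_PX\le|\La_{10\ell}|\ \E_P\card\{x\in\g\cap[0,1)^2:\ \diam F(x,\g)>t\}+c\,i(P)t^2L.
\]
By dominated convergence $\E_PX=o(L^2)$. So there are $\varepsilon_L\to0$ such that $\Omega_L=S_\ell\cap\{X\le\varepsilon_LL^2\}$ has probability tending to $1$.

Write $\g=\zeta\cup\eta\cup\omega$, where the three parts lie in $\La$, in $\La'\setminus\La$ and outside $\La'$. Let $J(\eta)=\{u\in\UU:\eta\cap B_u=\emptyset\}$. Let $\xi$ consist of one point in each $B_u$, $u\in J(\eta)$, and put $\g'=\xi\cup\eta\cup\omega$. Fix $M>0$ and set $H(\g)=\sum_{x\in\zeta}\min(h(x,\g),M)$.

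\medskip\noindent{\it Step 2: the energy.} We claim that, uniformly in $\g\in\Omega_L$ and in almost every $\xi$,
\begin{equation}\label{surgery}
E_{\La'}(\g')\le E_{\La'}(\g)-H(\g)+o(L^2).
\end{equation}

First add the points of $\xi$ to $\g$, in decreasing order of level. Since $2^k/\sqrt2+1/4<2^k$, the following holds once all the levels $\ge k$ have been treated:
\begin{equation}\label{cover}
\text{every $y$ with $d(y)\le2^{k+2}$ is within $2^k$ of $\eta$ or of an added point.}
\end{equation}
Let $x\in\xi$ have level $k\le q-2$. By (\ref{cover}) for $k+2$, its Voronoi cell contains no location at distance slightly more than $2^{k+2}$ from $x$. By convexity, $\rad(x,\cdot)\le2^{k+2}$ when $x$ is added. If $k\ge q-1$, Lemma \ref{local} gives $\rad(x,\cdot)<40L$. In all cases $\rad(x,\cdot)\le2^{k+7}$. This bound does not use $\zeta$, so it also holds in $\g'$.

By Lemma \ref{insert}, the sum of $V_1$ increases by at most $3\Sigma_L$. The pairs present in $\g\cup\xi$ but not in $\g$ involve only exposed or added points. By planarity there are at most $3(X+\card\UU)$ of them. The additions therefore cost $o(L^2)$.

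Now delete $\zeta$. This removes terms of total value at least
\[
\sum_{x\in\zeta}h(x,\g\cup\xi)\ge H(\g)-MX.
\]
The horizon of an unexposed point outside $\La$ is connected, so it avoids $\La$. Hence the created terms again involve only exposed or added points, and there are at most $5(X+\card\UU)$ of them. They are of three kinds.
\begin{itemize}
\item A created pair costs at most $A$.
\item Suppose that a created cell has a point $x\notin\xi$. Then some open disc with $x$ on its boundary contains a point of $\zeta$ and none of $\g'$. Its closure meets $\partial\La$, so its radius is less than $2$ by (\ref{cover}) for $k=0$. Thus $d(x)\le4$, and (\ref{cover}) for $k=1$ gives $\rad(x,\g')\le2$. The cell costs at most $\varphi(2)$.
\item The cells with all their points in $\xi$ cost at most $2\Sigma_L$ in total. For triangles, share the cost among the vertices in proportion to the angles.
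\end{itemize}
This proves (\ref{surgery}).

\medskip\noindent{\it Step 3: the entropy.}
Let $f_\omega$ be the conditional density of $\g_{\La'}$ given $\omega$, with respect to $\mu_{\La'}$. It is proportional to $z^{\card\g_{\La'}}e^{-E_{\La'}(\g)}$. When $J(\eta)$ is fixed, $\eta\cup\xi$ determines $(\eta,\xi)$. Hence, integrating $\xi$ with Lebesgue measure over $\prod_{u\in J(\eta)}B_u$,
\[
\int\mu_{\La'\setminus\La}(d\eta)\int f_\omega(\eta\cup\xi)\,d\xi\le2^{\card\UU}=e^{O(L)}.
\]
Both $z^{\card\xi}$ and the volume of the domain of $\xi$ are $e^{O(L)}$. So (\ref{surgery}) gives
\[
\1_{\Omega_L}(\g)\,f_\omega(\zeta\cup\eta)\,z^{-\card\zeta}e^{H(\g)}\le e^{o(L^2)}\int f_\omega(\eta\cup\xi)\,d\xi.
\]
Let $P'=P(\,\cdot\,|\,\Omega_L)$, and let $g$ be the density of $P'_\La$ with respect to $\mu_\La$. Multiply the last inequality by $g(\zeta)$ and integrate over $\zeta$, $\eta$ and $\omega$. We obtain
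\[
\E_{P'}\big[g(\zeta)z^{-\card\zeta}e^{H}\big]\le e^{o(L^2)}.
\]
As $g(\zeta)z^{-\card\zeta}=e^{-z|\La|}\,dP'_\La/d\pi^z_\La$, Jensen's inequality yields
\[
I(P'_\La|\pi^z_\La)+\E_{P'}H\le z|\La|+o(L^2).
\]

Fix $n$, a power of $2$, and cut $\La$ into translates of $\La_n$. By superadditivity, some translate $P''$ of $P'$ satisfies
\[
I(P''_{\La_n}|\pi^z_{\La_n})+\E_{P''}\sum_{x\in\g\cap\La_n}\min(h(x,\g),M)\le z|\La_n|+o(1).
\]
Since $P$ is stationary and $P(\Omega_L)\to1$, the law $P''$ tends to $P$ in total variation as $L\to\infty$. By lower semicontinuity the inequality holds for $P$, without the error term. Letting $M\to\infty$ and then $n\to\infty$ proves (\ref{goal}).
\end{proof}

\subsection{The value of the critical activity}

The lower bound on $z_c$ comes from an estimate of the entropy by the logarithms of the cell sizes. Let $\zeta$ be a finite configuration in general position. For $x\in\zeta$ and $t>0$ we define a truncated size $w_x(t)$.
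\begin{itemize}
\item In the Voronoi case, $w_x(t)$ is the inradius of $C(x,\zeta)\cap B(x,t)$.
\item In the Delaunay case, let $R_x(u)$ be the circumradius of the triangle entered from $x$ in the direction $u$, with $R_x(u)=\infty$ if there is none. Put
\[
\log w_x(t)=\frac1{2\pi}\int_{\mathbb S^1}\log\min(R_x(u),t)\,du.
\]
\end{itemize}
In both cases $w_x$ is nondecreasing, $w_x(t)\le t$, and $w_x(t)$ depends only on $\zeta\cap B(x,2t)$. It equals $t$ if $x$ is the only point in this disc.

\begin{lemma}\label{cluster}
Let $0<a\le b$. Let $Y\subset\zeta$ be nonempty, with $\diam Y\le a$ and $\dist(Y,\zeta\setminus Y)\ge2b$. Then
\[
\sum_{y\in Y}\log\frac{w_y(b)}{w_y(a)}\ge\min(2,\card Y)\,\log\frac b{10a}.
\]
\end{lemma}

\begin{proof}
All the summands are nonnegative, and the case of one point is clear. Otherwise the convex hull of $Y$ is a polygon, or a segment which we regard as a polygon with two sides. Its exterior angles $\beta_y\in(0,\pi]$ add up to $2\pi$.

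In the Delaunay case, let $u$ point out of the hull at a vertex $y$. A triangle entered in this direction has a vertex outside $Y$, so $R_y(u)\ge b$. These directions have total measure $\sum_y(\pi+\beta_y)\ge4\pi$, which gives the result.

In the Voronoi case, let $l_y$ be the total length of the two sides of the hull at $y$. The perimeter is at most $\pi a$, so $\sum_yl_y\le2\pi a$. The vertices with $l_y>4a\beta_y$ thus have total exterior angle less than $\pi/2$. Hence at least two vertices satisfy $l_y\le4a\beta_y$. Fix one of them.

The cell of $y$ contains the sector of radius $b$ spanned by the outer normals at $y$. So
\[
w_y(b)\ge\frac{b\sin(\beta_y/2)}{1+\sin(\beta_y/2)}\ge\frac{b\beta_y}{2\pi}.
\]
Let $u_1,u_2$ be the unit vectors from $y$ towards the adjacent vertices $y_1,y_2$. Then $|u_1+u_2|\le\beta_y$. If $y+v$ is in the cell and $|v|\le a$, then $\langle v,u_j\rangle\le|y_j-y|/2$ for $j=1,2$, whence
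\[
-a\beta_y-|y_2-y|/2\le\langle v,u_1\rangle\le|y_1-y|/2.
\]
This strip has width at most $3a\beta_y$. Therefore $w_y(a)\le3a\beta_y/2$ and $w_y(b)/w_y(a)\ge b/(3\pi a)$.
\end{proof}

\begin{lemma}\label{partition}
There is a universal $\kappa>0$ such that, for all bounded Borel sets $\La$ and all $\rho>0$,
\[
\int\prod_{x\in\zeta}\frac{\kappa}{w_x(\rho)^2}\ \mu_\La(d\zeta)\le\exp\big(|\La|/\rho^2\big).
\]
\end{lemma}

\begin{proof}
{\it A forest on $\zeta$.} We use the farthest-point ordering of Gonzalez \cite{Go}: the points are listed as $x_1,\dots,x_N$, each being as far as possible from its predecessors. Put $r_1=\rho$ and
\[
r_j=\min\big(\rho,\dist(x_j,\{x_1,\dots,x_{j-1}\})\big).
\]
This sequence is nonincreasing. For $t<\rho$, the points of $\NN(t)=\{x_j:r_j>t\}$ are more than $t$ apart, and every point of $\zeta$ is at distance at most $t$ from $\NN(t)$.

Call $x_j$ a root if $r_j=\rho$, and then put $r_j^+=\rho$. Otherwise its parent is a nearest predecessor, and we put $r_j^+=r_i$, where $x_i$ is the previous child of the same parent, or the parent itself if there is no previous child. Thus $r_j\le r_j^+$. We claim that, for a universal constant $c$,
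\begin{equation}\label{prod}
\prod_{x\in\zeta}w_x(\rho)\ge e^{-cN}\prod_{j=1}^Nr_j^+.
\end{equation}

{\it Proof of (\ref{prod}).} Fix $0<\tau<r_N/3$. If $r_j\le t<r_j^+$, the parent of $x_j$ is in $\NN(t)$ and at distance at most $t$ from $x_j$. For a given $t$, each parent has at most one such child. Put $n_x(t)=\min\big(2,\card(\zeta\cap\bar B(x,t))\big)$. Then
\begin{equation}\label{count}
\sum_j\log\frac{r_j^+}\tau=\int_\tau^\rho\card\{j:r_j^+>t\}\frac{dt}t\le\int_\tau^\rho\sum_{x\in\NN(t)}n_x(t)\frac{dt}t.
\end{equation}

Say that $t\in(\tau,r_i)$ is bad for $x=x_i$ if some $y\in\zeta$ satisfies $t/4<|y-x|\le3t$. In that case, take $y'\in\NN(t/8)$ with $|y'-y|\le t/8$. Then $y'\ne x$ and $|y'-x|\le4t$. The later of $x$ and $y'$ is a point $x_j$ with $t/8<r_j\le4t$ and $|x_j-x|\le4t$. A disc of radius $4t$ contains at most $81$ points of $\NN(t)$. So the measures of the bad sets for $dt/t$ add up to some
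\[
B\le81N\log32.
\]

The remaining scales of $x$ form finitely many intervals, which we call good. Two of them are separated by an interval $[|y-x|/3,\,4|y-x|)$, of measure $\log12>1$. There are therefore at most $N+B$ good intervals altogether.

On a good interval of $x$ with ends $a<b$, the set $Y=\zeta\cap\bar B(x,t)$ does not depend on $t$. It lies in $\bar B(x,a/4)$, and the other points are at distance at least $3b$ from $x$. So Lemma \ref{cluster} applies. For a fixed $y\in\zeta$, the good intervals whose set $Y$ contains $y$ are disjoint, because the points of $\NN(t)$ are more than $t$ apart. Since $w_y$ is nondecreasing and $w_y(\tau)=\tau$, summing over the good intervals gives
\[
\sum_{y\in\zeta}\log\frac{w_y(\rho)}\tau\ge\int_\tau^\rho\sum_{x\in\NN(t)}n_x(t)\frac{dt}t-2B-2(N+B)\log10.
\]
Together with (\ref{count}), this proves (\ref{prod}).

{\it Integration.} The forest splits $\zeta$ into rooted trees with ordered children. There are at most $4^{k-1}$ shapes of such trees with $k$ vertices. Fix a shape, and place points $y_1,\dots,y_k$ at its vertices in depth-first order. Let $s_1=\rho$, and for $j\ge2$ let $s_j$ be the distance from $y_j$ to its parent. Define $s_j^+$ from the shape as above; it depends only on $y_1,\dots,y_{j-1}$. Consider the weight
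\[
\rho^{-2}\prod_{j=2}^k(s_j^+)^{-2}\,\1\{s_j\le s_j^+\}.
\]
Integrating successively over $y_k,\dots,y_1$ shows that its integral on $\La^k$ is at most $\pi^{k-1}|\La|/\rho^2$.

Choose $\kappa$ such that $\kappa e^{2c}=1/(8\pi)$. For a set $Y$ of $k\ge1$ points, let $W(Y)$ be $(8\pi)^{-k}$ times the sum of the weights over all shapes and all orderings of $Y$. By (\ref{prod}), the integrand of the lemma is at most the sum, over the partitions of $\zeta$, of the product of $W$ over the blocks. By the exponential formula, its integral is at most
\[
\exp\Big(\int_{Y\ne\emptyset}W\,d\mu_\La\Big)\le\exp\Big(\frac{|\La|}{\rho^2}\sum_{k\ge1}\frac{(4\pi)^{k-1}}{(8\pi)^k}\Big)\le\exp\big(|\La|/\rho^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(ii)]
Draw one uniform point in each square of a randomly shifted grid of side $s$. Then $\rad(x,\g)\le\sqrt2s$ for all $x\in\g$, and (\ref{jitter}) gives
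\[
p(z)\ge s^{-2}\big(\log(zs^2)-m\varphi(\sqrt2s)-3A\big).
\]
With (\ref{p0}), this proves $z_c\le2e^{3A}z_*$. Letting $s\to\infty$ also shows that $p\ge0$.

Suppose that $z_*>0$ and let $z=\kappa e^{-3A}z_*$. It remains to prove that $p(z)\le0$. Let $P\in\PP_f$ and $\zeta=\g_{\La_n}$. Apply the bound $\E_Pf\le I(P_{\La_n}|\pi^z_{\La_n})+\log\E_{\pi^z}e^f$ to
\[
f=\sum_{x\in\zeta}\log\frac{\kappa}{zw_x(\rho)^2},
\]
whose negative part is integrable because $w_x(\rho)\le\rho$. By Lemma \ref{partition},
\begin{equation}\label{last}
z|\La_n|-I(P_{\La_n}|\pi^z_{\La_n})\le\frac{|\La_n|}{\rho^2}+\E_P\sum_{x\in\zeta}\Big(\log\big(z_*w_x(\rho)^2\big)-3A\Big).
\end{equation}

If $x$ is farther than $2\rho$ from $\partial\La_n$, then $w_x(\rho)$ can be computed in $\g$. Recall that $\log(z_*r^2)\le m\varphi(r)$ for all $r$. By monotonicity, $\log(z_*w_x(\rho)^2)$ is then at most $V_1(C(x,\g))$ in the Voronoi case. In the Delaunay case it is at most $\sum_{T\ni x}\alpha_x(T)V_1(T)/\pi$, where $\alpha_x(T)$ is the angle of $T$ at $x$. In both cases, the mean sum of these bounds per unit area is the contribution of $V_1$ to $e(P)$. The contribution of $V_2$ is at least $-3A\,i(P)$.

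The other points of $\zeta$ have mean number $O(n)$, and each contributes at most $\log(z_*\rho^2)$. Dividing (\ref{last}) by $|\La_n|$ and letting $n\to\infty$ gives
\[
z-I_z(P)\le\rho^{-2}+e(P).
\]
As $\rho$ is arbitrary, $\Phi_z(P)\le0$. So $p$ vanishes on $(0,z]$, and $z_c\ge z$.
\end{proof}

\end{document}
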